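# Minimax Regret of Average-Reward Linear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of learning a $d$-dimensional linear Markov decision process (MDP) from one trajectory of length $T$ under the average-reward criterion. When the optimal bias function has span at most $H$, the best known upper bound is $\tilde O(d^{3/2}H\sqrt T)$ and the best known lower bound is $\Omega(d\sqrt{HT})$. We close the gap in both parameters. We give an algorithm with regret $\tilde O(d\sqrt{HT}+d^4H)$ whose running time is polynomial and independent of the number of states. Its leading term adapts to the variance of the bias along the trajectory, and it can be run without knowing the span. The main device is a dyadic schedule of exploration bonuses under which the running minimum of $T$ optimistic value estimates equals the minimum of only $O(\log T)$ of them. A second, inefficient algorithm removes the lower-order term. Hence the minimax regret is $\min\{T,d\sqrt{HT}\}$, up to logarithmic factors, for every $T$.

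## 1 INTRODUCTION

Many control problems, such as routing and inventory management, have no resets and are judged by their long-run average reward. For finite state spaces the optimal regret under this criterion is well understood (Jaksch et al., 2010; Zhang and Ji, 2019; Boone and Zhang, 2024; Zamir et al., 2026). Large state spaces require function approximation, for which the basic model is the linear MDP (Jin et al., 2020). Its minimax regret is known in the episodic setting (He et al., 2023; Agarwal et al., 2023), but has remained open under the average-reward criterion.

We settle this question up to logarithmic factors. Existing upper bounds exceed the lower bound by a factor $\sqrt{dH}$, for two reasons. First, optimistic value functions depend on the data through a $d\times d$ matrix, and a union bound over such functions costs $\sqrt d$. Second, the regression noise is bounded by its range instead of its variance, which costs $\sqrt H$. Episodic algorithms avoid both losses by keeping their estimates monotone through a running minimum. Without episodes, the number of Bellman backups entering that minimum grows with $T$, and its covering number appears to grow with it.

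**Learning Model and Main Contributions.** The learner knows the feature map and interacts with the MDP for $T$ steps. We assume that the Bellman optimality equation has a bounded solution, whose span we denote by $H_*$. No mixing, coverage or simulator access is assumed.

1. We give a polynomial-time algorithm with regret $\tilde O(d\sqrt{H_*T}+d^4H)$ for any known $H\ge\max\{1,H_*\}$ (Theorem 3.1). More sharply, $H_*T$ can be replaced by the cumulative variance of the bias.
2. We obtain regret $\tilde O\big(d\sqrt{(1+H_*)T}+d^6(1+H_*)^2\big)$ with no knowledge of the span (Corollary 1).
3. We show that the minimax regret over instances with $H_*\le H$ is $\tilde\Theta(\min\{T,d\sqrt{HT}\})$ for every $T$ (Theorem 4.1).

**Prior Work.** Wei et al. (2021) obtained regret $\tilde O(d^{3/2}H\sqrt T)$ with an inefficient algorithm. Hong et al. (2025) matched this in time polynomial in the number of states, and Hong and Tewari (2025) removed that dependence. These algorithms take a bound on the span as input, and to our knowledge their rate has not been improved. Wu et al. (2022) proved a lower bound of order $d\sqrt{HT}$ for linear *mixture* MDPs, using an instance that is also a linear MDP. Chae et al. (2025) matched it for mixture MDPs of bounded span. There the whole transition kernel has $d$ parameters, so no covering of value functions is needed.

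For episodic linear MDPs, He et al. (2023) combine variance-weighted regression with a running minimum that is updated rarely. Zhao et al. (2026) reduce their lower-order term. In the tabular case, Zamir et al. (2026) prove variance-dependent bounds with and without knowledge of the span. Our first two results are linear counterparts of theirs.

Several of our ingredients have precedents. Truncating values by a bound on the span appears in Fruit et al. (2018). Splitting the regression error into a reference part and a small correction goes back to Azar et al. (2017) and is central in He et al. (2023). Efroni et al. (2019) pay for incomplete planning with the total decrease of monotone estimates. Weights inversely proportional to uncertainty are used by He et al. (2022), and for unknown variances by Zhao et al. (2023). Ours are an online form of $\ell_1$ Lewis weights (Cohen and Peng, 2015). The new steps are the dyadic bonus schedule, the reduction to a fixed target gain, and the variance bound on past data that these two make possible.

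## 2 PROBLEM SETUP

The MDP has a measurable state space $\mathcal S$, a finite action set $\mathcal A$, a transition kernel $P$ and rewards $r(s,a)\in[0,1]$. We write $Pf(s,a)=\int f(s')P(ds'\mid s,a)$ and $\|x\|_A=\sqrt{x^\top Ax}$. We make the following standard assumptions.

**(A.1)** There are a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, an unknown vector $\theta_0$ and an unknown vector $\mu$ of signed measures such that
$$r(s,a)=\phi(s,a)^\top\theta_0,\qquad P(\cdot\mid s,a)=\phi(s,a)^\top\mu(\cdot).$$
Moreover $\|\phi\|\le1$, $\|\theta_0\|\le\sqrt d$ and $\|\int f\,d\mu\|\le\sqrt d\,\|f\|_\infty$ for bounded measurable $f$.

**(A.2)** There are a number $J^*$, the optimal gain, and a bounded measurable function $v^*$, the bias, such that
$$J^*+v^*(s)=\max_a\{r(s,a)+Pv^*(s,a)\}\quad\text{for all }s.\tag{1}$$

We normalise $\inf v^*=0$ and set $H_*=\sup v^*$. Equation (1) implies $J^*\in[0,1]$. Every feature is nonzero, since $\phi^\top\mu(\mathcal S)=1$. For $V:\mathcal S\to[0,H]$ with $H\ge1$, the vector $\theta_V=\theta_0+\int V\,d\mu$ satisfies
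$$\phi^\top\theta_V=r+PV,\qquad\|\theta_V\|\le2\sqrt d\,H.\tag{2}$$

At time $t$ the learner sees $s_t$, plays $a_t$, receives $r_t=r(s_t,a_t)$ and moves to $s_{t+1}\sim P(\cdot\mid s_t,a_t)$. Write $z_t=(s_t,a_t)$ and $\phi_t=\phi(z_t)$. Let $\mathcal F_t$ be the history up to and including $z_t$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$. The transition noise of a function $f$, the regret and the cumulative variance are
$$\eta_t(f)=f(s_{t+1})-Pf(z_t),\qquad \mathrm{Reg}_T=\sum_{t=1}^T(J^*-r_t),\qquad \mathbb V_T=\sum_{t=1}^T\mathbb E_t\,\eta_t(v^*)^2 .$$

## 3 REGRET BOUNDS FOR MONOTONE OPTIMISTIC BACKUPS

The algorithm takes $T$, a failure probability $\delta\in(0,1)$ and a truncation level $H\ge1$. Set
$$L=\lceil\log_2(T+1)\rceil,\qquad \iota=\ln(32dLT/\delta),\qquad\beta_0=\lceil2^{19}d^3L^3H\iota\rceil .$$
For $1\le t\le T$, let $\nu(t)$ be the largest $j$ such that $2^j$ divides $t$, and define the bonus multiplier
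$$c_t=2(L-\nu(t))-1\in[1,2L-1].$$
Write $\mathrm{clip}(x)=\min\{H,\max\{0,x\}\}$.

The basic routine receives a target gain $J\in[0,1]$ and a confidence radius $\beta$. It earns about $J$ per step until it proves that $J>J^*$, finds that $\beta$ is too small for the observed noise, or reaches a time limit.

**Algorithm 1: Run$(J,\beta,n_{\max})$.** Discard earlier data and count time from the start of the run. Set $\Lambda_1=I$, $Q_1\equiv H+1$ and $V_1\equiv H$. For $t=1,2,\dots$:

1. If $\max_aQ_t(s_t,a)<0$, return *reject* without acting. Otherwise play $a_t\in\arg\max_aQ_t(s_t,a)$.
2. Perform one backup:
$$w_t=\Lambda_t^{-1}\sum_{i<t}\frac{\phi_i}{\ell_i}\big(r_i+V_t(s_{i+1})\big),\qquad q_t=\phi^\top w_t-J+c_t\beta\|\phi\|_{\Lambda_t^{-1}},$$
$$Q_{t+1}=\min\{Q_t,q_t\},\qquad V_{t+1}(s)=\mathrm{clip}\big(\max_aQ_{t+1}(s,a)\big).$$
3. Set $\ell_t=\|\phi_t\|_{\Lambda_t^{-1}}$ and $\Lambda_{t+1}=\Lambda_t+\phi_t\phi_t^\top/\ell_t$.
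4. Observe $s_{t+1}$ and set $\tau_t=r_t-J+V_{t+1}(s_{t+1})-V_t(s_t)$.
5. If $\sum_{i\le t}\tau_i^2>\beta^2/(256\iota)$, return *overflow*. Otherwise, if $t=n_{\max}$, return *accept*.

Note that $V_{t+1}$ is determined before $s_{t+1}$ is drawn. An outer loop searches for $J$ and $\beta$.

**Algorithm 2.** Start with $\beta=\beta_0$ and $U=\epsilon=1$. Repeat the following until $T$ actions have been played, interrupting the last run if necessary. Set $R=6dL^2\beta$ and $J=\max\{U-\epsilon,0\}$, and call Run$(J,\beta,R/\epsilon)$.

- On *reject*, set $U\leftarrow J$.
- On *accept*, set $\epsilon\leftarrow\epsilon/2$.
- On *overflow*, set $\beta\leftarrow2\beta$ and reset $U=\epsilon=1$.

**Bounding the complexity of $V_t$.** The function $Q_{t+1}$ is a minimum over $t$ backups, but most of them are redundant. Suppose that $m<m'$ and $\nu(m')>\nu(m)$. The later backup has a smaller regression target and a smaller confidence width, and its multiplier is smaller by at least two. This difference absorbs both regression errors, so $q_{m'}\le q_m$ everywhere. At most $L$ backups survive, one for each value of $\nu$ (Lemma A.4).

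**Bounding the variance on past data.** The regression at time $t$ applies $V_t$ to old transitions. We compare it, at transition $i$, with $V_{i+1}$. That function is predictable, so its noise needs no union bound. Since $J$ is fixed and the estimates decrease, the process $i\mapsto V_i(s_i)-V_t(s_i)$ can drift downwards only by the optimism spent at each step. A bounded process with little downward drift has small quadratic variation. The union bound therefore affects only the lower-order term (Proposition 1).

**Main Regret Bound.**

**Theorem 3.1.** *Assume (A.1), (A.2) and $H\ge\max\{1,H_*\}$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\mathrm{Reg}_T\le216\,dL^3\max\big\{\beta_0,\ 112\sqrt{\iota\,\mathbb V_T}\big\}\qquad\text{and}\qquad\mathbb V_T\le4H_*T+18H_*^2\iota .$$
*In particular,*
$$\mathrm{Reg}_T=O\big(dL^3\sqrt{\iota H_*T}+d^4L^6H\iota\big).$$
*The algorithm uses $O(d^2|\mathcal A|T^2)$ arithmetic operations.*

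The proof is in Appendix A. The regret bound does not depend on the number of states or actions. For deterministic transitions $\mathbb V_T=0$, and the regret is polylogarithmic in $T$.

## 4 UNKNOWN SPAN AND MINIMAX REGRET

**Unknown span.** The input $H$ appears only in the lower-order term. As in Zamir et al. (2026), it can therefore be chosen as a function of $T$.

**Corollary 1.** *Assume (A.1) and (A.2), and run Algorithm 2 with $H=\max\{1,\sqrt T/d^3\}$. With probability at least $1-\delta$,*
$$\mathrm{Reg}_T=\tilde O\big(d\sqrt{(1+H_*)T}+d^6(1+H_*)^2\big).$$

*Proof.* If $H_*\le H$, apply Theorem 3.1 and $d^4H\le d^4+d\sqrt T$. Otherwise $\mathrm{Reg}_T\le T<d^6H_*^2$. ∎

**Optimality for every $T$.** Let $\mathfrak R(d,H,T)$ be the minimax expected regret over all instances satisfying (A.1), (A.2) and $H_*\le H$.

**Theorem 4.1.** *There is a universal constant $C$ such that, for all $d\ge4$, $H\ge2$ and $T\ge2$,*
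$$\tfrac1{250}\min\{T,d\sqrt{HT}\}\ \le\ \mathfrak R(d,H,T)\ \le\ \min\big\{T,\ C\,d\sqrt{HT}\,\log^{3/2}(dT)\big\}.$$

The proof is in Appendix B. The lower bound is essentially that of Wu et al. (2022), and we prove it in our normalisation for completeness. Algorithm 2 matches it up to logarithmic factors when $T\ge d^6H$. The upper bound for all $T$ uses a different algorithm, which tests sums of Bellman residuals over $O(d\log T)$ periods.

## 5 DISCUSSION AND LIMITATIONS

The algorithm behind Theorem 4.1 solves a nonconvex problem with a constraint for every state. We do not know whether the term $d^4H$ in Theorem 3.1 can be reduced to $d^2H$ in polynomial time. We have not optimised constants or logarithmic factors.

The lower bound uses $2^{d-2}$ actions, as is usual for linear bandits and linear MDPs, and Algorithm 2 enumerates the actions. When the action set is small, a better dependence on $d$ may be possible.

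**Conclusions.** The minimax regret of average-reward linear MDPs is $\min\{T,d\sqrt{HT}\}$ up to logarithmic factors. For large $T$ this rate is attained with one weighted regression per step, and it does not require knowledge of the span.

# Supplementary Materials

## A PROOF OF THE REGRET BOUND

### A.1 Concentration and potential bounds

In this subsection $x\ge1$, $M>0$ and $0<\lambda\le1/M$ are fixed. Each $\xi_i$ is $\mathcal F_{i+1}$-measurable, with $\mathbb E_i\xi_i=0$ and $|\xi_i|\le M$. Every high-probability inequality holds simultaneously for all $n$.

**Lemma A.1 (Scalar bounds).**

*(i) With probability at least $1-e^{-x}$,*
$$\sum_{i\le n}\xi_i\le\lambda\sum_{i\le n}\mathbb E_i\xi_i^2+x/\lambda.$$

*(ii) If $X_i\in[0,M]$ is $\mathcal F_{i+1}$-measurable, then with probability at least $1-2e^{-x}$,*
$$\sum_{i\le n}\mathbb E_iX_i\le2\sum_{i\le n}X_i+4Mx,\qquad\sum_{i\le n}X_i\le2\sum_{i\le n}\mathbb E_iX_i+Mx.$$

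*(iii) If $Z_i$ is $\mathcal F_i$-measurable and takes values in a fixed interval of length $M$, then with probability at least $1-e^{-x}$,*
$$\sum_{i\le n}\mathbb E_i(Z_{i+1}-Z_i)^2\le4M\sum_{i\le n}(Z_i-\mathbb E_iZ_{i+1})_++18M^2x.$$

*Proof.* Part (i) is a form of the inequality of Freedman (1975). Since $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp(\lambda\sum\xi_i-\lambda^2\sum\mathbb E_i\xi_i^2)$ is a supermartingale, and Ville's inequality applies.

For (ii), the conditional variance of $X_i$ is at most $M\,\mathbb E_iX_i$. Apply (i) to $\mathbb E_iX_i-X_i$ with $\lambda=1/(2M)$, and to its negative with $\lambda=1/M$.

For (iii), shift so that $Z_i\in[0,M]$, and put $\zeta_i=\mathbb E_iZ_{i+1}^2-Z_{i+1}^2$. The identity
$$(a-b)^2=2a(a-b)+b^2-a^2\tag{3}$$
gives
$$\mathbb E_i(Z_{i+1}-Z_i)^2\le2M(Z_i-\mathbb E_iZ_{i+1})_++(Z_{i+1}^2-Z_i^2)+\zeta_i .$$
The middle terms sum to at most $M^2$. Also $|\zeta_i|\le M^2$ and $\mathbb E_i\zeta_i^2\le4M^2\,\mathbb E_i(Z_{i+1}-Z_i)^2$. Part (i) with $\lambda=1/(8M^2)$ gives
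$$\sum_{i\le n}\zeta_i\le\tfrac12\sum_{i\le n}\mathbb E_i(Z_{i+1}-Z_i)^2+8M^2x.$$
Rearranging proves (iii). ∎

The vector bound below adapts the hyperbolic-cosine argument of Pinelis (1994).

**Lemma A.2 (Weighted design).** *The matrices of Algorithm 1 satisfy $\Lambda_i\preceq\Lambda_{i+1}\preceq2\Lambda_i$, and $\sum_{i\le n}\ell_i\le2dL$ for $n\le T$. Moreover, with probability at least $1-2e^{-x}$,*
$$\Big\|\sum_{i\le n}\frac{\phi_i}{\ell_i}\xi_i\Big\|_{\Lambda_{n+1}^{-1}}\le\lambda\sum_{i\le n}\mathbb E_i\xi_i^2+\frac x\lambda .\tag{4}$$

*Proof.* We have $0<\ell_i\le1$ and $\phi_i\phi_i^\top\preceq\ell_i^2\Lambda_i$. Hence $\Lambda_{i+1}\preceq(1+\ell_i)\Lambda_i\preceq2\Lambda_i$.

Since $\ell_i\ge\|\phi_i\|/\|\Lambda_i\|^{1/2}$, we have $\|\Lambda_{i+1}\|\le\|\Lambda_i\|+\|\Lambda_i\|^{1/2}$, so $\|\Lambda_i\|\le i^2$ by induction. Also $\det\Lambda_{i+1}=(1+\ell_i)\det\Lambda_i$. Using $y\le\log_2(1+y)$ on $[0,1]$,
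$$\sum_{i\le n}\ell_i\le\log_2\det\Lambda_{n+1}\le2dL.$$

For (4), let $Y_t=\Lambda_t^{-1/2}\sum_{i<t}\phi_i\xi_i/\ell_i$ and $u_t=\Lambda_t^{-1/2}\phi_t/\ell_t$. Then $u_t$ is an $\mathcal F_t$-measurable unit vector, and $\|Y_{t+1}\|\le\|Y_t+\xi_tu_t\|$.

Put $h(y)=\|Y_t+yu_t\|$ and $g(y)=\cosh(\lambda h(y))$. The function $g$ is smooth. Where $h>0$ we have $h'^2\le1$ and $h''=(1-h'^2)/h$. Since $\sinh y\le y\cosh y$ for $y\ge0$,
$$g''=\lambda^2\cosh(\lambda h)\,h'^2+\lambda\sinh(\lambda h)\,\frac{1-h'^2}{h}\le\lambda^2g .$$
By continuity $g''\le\lambda^2g$ everywhere. Also $g(y)\le g(0)e^{\lambda|y|}$. For $\lambda|y|\le1$, Taylor's formula therefore gives
$$g(y)\le g'(0)y+g(0)\big(e^{\lambda|y|}-\lambda|y|\big)\le g'(0)y+g(0)(1+\lambda^2y^2).$$
Thus $\cosh(\lambda\|Y_t\|)\exp(-\lambda^2\sum_{i<t}\mathbb E_i\xi_i^2)$ is a supermartingale starting at one. With probability at least $1-2e^{-x}$ it never exceeds $e^x/2$. Since $\cosh y\ge e^y/2$, this implies (4). ∎

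The next lemma uses a barycentric spanner (Awerbuch and Kleinberg, 2008). A related bound on the variation of value functions appears in Zhang et al. (2024).

**Lemma A.3 (Total decrease).** *If $H\ge f_0\ge f_1\ge\dots\ge f_n\ge0$, then for any state-action pairs $z_1,\dots,z_n$,*
$$\sum_{i\le n}P(f_{i-1}-f_i)(z_i)\le2dH.$$

*Proof.* Let $d'\le d$ be the dimension of the span of the features. Choose pairs $z^1,\dots,z^{d'}$ whose features have absolute determinant, computed in that span, at least half the supremum. By Cramer's rule, every feature is a combination of these with coefficients in $[-2,2]$. Hence $Pf(z)\le2\sum_jPf(z^j)$ for every $z$ and every bounded $f\ge0$. Apply this to each $f_{i-1}-f_i$ and telescope. ∎

### A.2 Accuracy within a run

Fix a run and condition on the history at its start. Then $J\in[0,1]$ and $\beta\ge\beta_0$ are fixed. Put
$$R=6dL^2\beta,\qquad N=3d^2L\iota,\qquad\mathcal TV=r-J+PV,\qquad b_t=\beta\|\phi\|_{\Lambda_t^{-1}}.$$
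Unexplained numerical comparisons below follow from $\beta\ge2^{19}d^3L^3H\iota$.

The functions $Q_t$, $V_t$ and $b_t$ are pointwise nonincreasing in $t$. Call step $t$ *accurate* if $\|w_t-\theta_{V_t}\|_{\Lambda_t}\le\beta$. By (2), an accurate step satisfies
$$\mathcal TV_t+(c_t-1)b_t\le q_t\le\mathcal TV_t+(c_t+1)b_t .\tag{5}$$
Since also $H+1\ge\mathcal TV_t$, it follows that
$$Q_t\ge\mathcal TV_t\quad\text{whenever steps }1,\dots,t-1\text{ are accurate.}\tag{6}$$

**Lemma A.4 (Dyadic compression).** *There is a set $\mathcal W$ of at most $e^{2d^2L\iota}$ functions $\mathcal S\to[0,H]$, determined at the start of the run, with the following property. If $t\ge2$ and steps $1,\dots,t-1$ are accurate, then $\|V_t-W\|_\infty\le\beta/(8T)$ for some $W\in\mathcal W$.*

*Proof.* Suppose $m<m'<t$ and $\nu(m')>\nu(m)$. Then $c_{m'}+1\le c_m-1$, and (5) gives
$$q_{m'}\le\mathcal TV_{m'}+(c_{m'}+1)b_{m'}\le\mathcal TV_m+(c_m-1)b_m\le q_m .$$
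Let $B$ be the set of indices $m<t$ for which no such $m'$ exists. Iterating the last display shows that $\min_{m<t}q_m=\min_{m\in B}q_m$. Between two integers with the same value of $\nu$ there is one with a larger value. So $\nu$ is injective on $B$, and $|B|\le L$.

Repeating terms if necessary, we can therefore write
$$V_t(s)=\mathrm{clip}\Big(\max_a\min_{j\le L}\big\{\phi(s,a)^\top w^j+\|A^j\phi(s,a)\|-J\big\}\Big),$$
where each pair $(w^j,A^j)$ equals $(w_m,c_m\beta\Lambda_m^{-1/2})$ for some $m\in B$. Accuracy and (2) give $\|w_m\|\le2\beta$. Thus all $L(d+d^2)$ parameters lie in $[-2L\beta,2L\beta]$.

Divide this interval into $32dLT$ equal cells. Let $\mathcal W$ consist of the functions of the displayed form whose parameters are cell midpoints. Rounding moves each parameter by at most $\beta/(16dT)$. It therefore moves the function by at most $(\sqrt d+d)\beta/(16dT)\le\beta/(8T)$. ∎

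Define the surplus at step $i$ by
$$e_i=Q_i(z_i)-\mathcal TV_{i+1}(z_i).$$

**Lemma A.5 (Total surplus).** *If $n$ steps are played and the first $n-1$ are accurate, then $e_i\ge0$ for $i\le n$, and $\sum_{i\le n}e_i\le R$.*

*Proof.* Nonnegativity follows from (6) and $V_i\ge V_{i+1}$. For $i\ge2$, the bounds $Q_i\le q_{i-1}$, (5) and $\Lambda_i\preceq2\Lambda_{i-1}$ give
$$e_i\le P(V_{i-1}-V_{i+1})(z_i)+2\sqrt2\,L\beta\ell_i .$$
With $V_0\equiv H$ we also have $e_1\le2+P(V_0-V_2)(z_1)$. Lemma A.2 and two applications of Lemma A.3 yield
$$\sum_{i\le n}e_i\le2+4dH+4\sqrt2\,dL^2\beta\le R.\qquad∎$$

**The good event.** Whether step $i$ is played is decided before $s_{i+1}$ is drawn. We may therefore freeze all processes when the run ends and apply Section A.1. Call the run *good* if all of the following hold.

- **(E1)** Inequality (4) and Lemma A.1(i), for $\xi_i=-\eta_i(V_{i+1})$, with $M=H$, $x=\iota$ and $\lambda=8\iota/\beta$.
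- **(E2)** Lemma A.1(ii), for $X_i=\tau_i^2$, with $M=4H^2$ and $x=\iota$.
- **(E3)** For every $W\in\mathcal W$, with $M=2H$ and $x=N$: inequality (4) for $\xi_i=\eta_i(W-V_{i+1})$ and $\lambda=8N/\beta$, and Lemma A.1(iii) for $Z_i=(V_i-W)(s_i)$.
- **(E4)** With $M=2H$ and $x=\iota$: Lemma A.1(i) for $\xi_i=\eta_i(v^*-V_{i+1})$ and $\lambda=1/(34H)$, and Lemma A.1(iii) for $Z_i=(V_i-v^*)(s_i)$.

Each $\xi_i$ is a martingale difference because $V_{i+1}$ is $\mathcal F_i$-measurable. Since $|\mathcal W|e^{-N}\le e^{-\iota}$, the run is good with probability at least $1-10e^{-\iota}$.

If $n$ steps are played, the overflow test ensures $\sum_{i\le n}\tau_i^2\le\beta^2/(256\iota)+4H^2$. Since $\eta_i(V_{i+1})=\tau_i-\mathbb E_i\tau_i$, (E2) gives
$$\sum_{i\le n}\mathbb E_i\eta_i(V_{i+1})^2\le\frac{\beta^2}{128\iota}+24H^2\iota\le\frac{\beta^2}{64\iota}.$$
Consequently, in a good run, (E1) gives for every such $n$
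$$\Big\|\sum_{i\le n}\frac{\phi_i}{\ell_i}\eta_i(V_{i+1})\Big\|_{\Lambda_{n+1}^{-1}}\le\frac\beta4,\qquad-\sum_{i\le n}\eta_i(V_{i+1})\le\frac\beta4 .\tag{7}$$

**Proposition 1 (Accuracy).** *Every step of a good run is accurate.*

*Proof.* Step 1 is accurate because $w_1=0$ and $\|\theta_{V_1}\|\le\beta$. Let $t\ge2$, suppose that all earlier steps are accurate, and take $W$ from Lemma A.4. By (2),
$$\Lambda_t(w_t-\theta_{V_t})=-\theta_{V_t}+\sum_{i<t}\frac{\phi_i}{\ell_i}\Big[\eta_i(V_{i+1})+\eta_i(V_t-W)+\eta_i(W-V_{i+1})\Big].$$
We show that each of the four contributions has $\Lambda_t^{-1}$-norm at most $\beta/4$. For the first this follows from (2), and for the second from (7). For the third, use $\|\phi_i/\ell_i\|_{\Lambda_t^{-1}}\le1$ and $|\eta_i(V_t-W)|\le\beta/(4T)$.

For the fourth, fix $i<t$. The action $a_i$ is greedy for $Q_i$, the clip is nondecreasing and 1-Lipschitz, and $Q_i\ge Q_t$. Together with (6), these facts give
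$$
\begin{aligned}
V_i(s_i)-V_t(s_i)&\le\mathrm{clip}(Q_i(z_i))-\mathrm{clip}(Q_t(z_i))\\
&\le Q_i(z_i)-Q_t(z_i)\\
&\le e_i+P(V_{i+1}-V_t)(z_i).
\end{aligned}
$$
This holds pathwise. Replacing $V_t$ by $W$ shows that the process $Z_i=(V_i-W)(s_i)$ in (E3) satisfies
$$Z_i-P(V_{i+1}-W)(z_i)\le e_i+\beta/(4T).$$
For each fixed $W$, the left side is $Z_i-\mathbb E_iZ_{i+1}$, and $\mathbb E_i\eta_i(W-V_{i+1})^2\le\mathbb E_i(Z_{i+1}-Z_i)^2$. Since (E3) holds for all $W\in\mathcal W$ at once, Lemma A.5 yields
$$\sum_{i<t}\mathbb E_i\eta_i(W-V_{i+1})^2\le8H(R+\beta/4)+72H^2N\le9HR .$$
By the vector bound in (E3), the fourth contribution is at most
$$\frac{8N}\beta\cdot9HR+\frac\beta8=1296\,d^3L^3H\iota+\frac\beta8\le\frac\beta4 .\qquad∎$$

### A.3 From runs to regret

**Proposition 2 (Guarantees of a run).** *Suppose that $H\ge H_*$ and that a good run plays $n$ steps, where $n(J^*-J)\le R$. Then:*

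*(a) if the run returns reject, then $J>J^*$;*

*(b) $\sum_{t\le n}(J^*-r_t)\le3R$;*

*(c) $n(J-J^*)\le2R$;*

*(d) if the run returns overflow, then $\beta\le56\sqrt{\iota\,\mathbb V_T}$.*

*Proof.* (a) Suppose $J\le J^*$, and let $q^*=r-J^*+Pv^*$. We claim that $Q_t\ge q^*$ and $V_t\ge v^*$ for all $t$. This is clear for $t=1$. If it holds at $t$, then $q_t\ge\mathcal TV_t\ge q^*$ by (5), so $Q_{t+1}\ge q^*$. By (1), $V_{t+1}\ge\mathrm{clip}(v^*)=v^*$. Hence $\max_aQ_t(s_t,a)\ge v^*(s_t)\ge0$, and the run never rejects.

(b) At every played step $Q_t(z_t)\ge0$, so $V_t(s_t)\le Q_t(z_t)$. Thus
$$\mathbb E_t\tau_t=\mathcal TV_{t+1}(z_t)-V_t(s_t)\ge-e_t .\tag{8}$$
Telescope the definition of $\tau_t$ and use $V_{n+1}\le H=V_1$. By (7), (8) and Lemma A.5,
$$\sum_{t\le n}(J-r_t)\le-\sum_{t\le n}\tau_t\le R+\beta/4\le2R .$$
Adding $n(J^*-J)\le R$ proves (b).

(c) Put $Z_t=(V_t-v^*)(s_t)$ and $y_t=J-r_t+v^*(s_t)-Pv^*(z_t)$. Then $|y_t|\le2H$, and $y_t\ge J-J^*$ by (1). Direct substitution gives
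$$\tau_t=(Z_{t+1}-Z_t)+\eta_t(v^*)-y_t .\tag{9}$$
By (8) and (9),
$$\mathbb E_tZ_{t+1}-Z_t\ge y_t-e_t\ge-(J^*-J)_+-e_t .\tag{10}$$
Hence $\sum_{t\le n}(Z_t-\mathbb E_tZ_{t+1})_+\le2R$, and (E4) gives
$$\sum_{t\le n}\mathbb E_t(Z_{t+1}-Z_t)^2\le16HR+72H^2\iota\le17HR .\tag{11}$$
The scalar bound in (E4) now gives $\sum_{t\le n}(\mathbb E_tZ_{t+1}-Z_{t+1})\le R/2+34H\iota$. Summing the first inequality in (10) and using $Z_{n+1}-Z_1\le2H$,
$$n(J-J^*)\le\sum_{t\le n}y_t\le R+2H+R/2+34H\iota\le2R .$$

(d) The negative parts of the $y_t$ sum to at most $n(J^*-J)_+\le R$. Hence $\sum|y_t|\le4R$ and $\sum y_t^2\le8HR$. By (9) and (11),
$$\sum_{t\le n}\mathbb E_t\tau_t^2\le3\mathbb V_T+75HR.$$
On overflow, (E2) therefore implies
$$\frac{\beta^2}{256\iota}<6\mathbb V_T+151HR .$$
Finally $151HR=906\,dL^2H\beta\le\beta^2/(512\iota)$, because $512\cdot906<2^{19}$. Thus $\beta^2<3072\,\iota\,\mathbb V_T$. ∎

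*Proof of Theorem 3.1.* Every run plays at least one action, so there are at most $T$ runs. All are good with probability at least $1-10Te^{-\iota}$. We work on this event.

We first show by induction that $U\ge J^*$. This holds whenever $U=1$. If it holds at the start of a run, then $J^*-J\le\epsilon$ and $n\le R/\epsilon$, so Proposition 2 applies. Part (a) shows that a rejection preserves the inequality.

Next fix a value of $\beta$. We claim that $U-J^*\le6\epsilon$ throughout. This holds initially, and a rejection only lowers $U$. After an acceptance, part (c) gives $J-J^*\le2\epsilon$. Hence $U-J^*\le3\epsilon$ before $\epsilon$ is halved, which proves the claim.

A rejection has $J>J^*\ge0$, so it lowers $U$ by exactly $\epsilon$ and leaves $U>J^*$. There are therefore at most five rejections, and six runs, for each value of $\epsilon$. The value $\epsilon=2^{-j}$ with $j\ge1$ is reached only after an accepted run of length $2^{j-1}R\ge2^j$. This forces $j\le L-1$.

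So each $\beta$ is used for at most $6L$ runs. By part (b), their total regret is at most $18LR=108\,dL^3\beta$. By part (d), the last value of $\beta$ is at most $\max\{\beta_0,112\sqrt{\iota\,\mathbb V_T}\}$. Summing the geometric series proves the first bound.

For the second bound, (1) gives $Pv^*(z_t)-v^*(s_t)\le J^*-r_t\le1$. If $H_*>0$, apply Lemma A.1(iii) to $Z_t=-v^*(s_t)$ along the whole trajectory, with $M=H_*$ and $x=\iota$. If $H_*=0$, then $\mathbb V_T=0$. The total failure probability is at most $11Te^{-\iota}<\delta$.

For the running time, store every pair $(w_m,\Lambda_m^{-1})$ and the current values of $Q$ at all visited states. At step $t$, updating these values and evaluating $Q$ at the new state take $O(td^2|\mathcal A|)$ operations. The regression and the rank-one update of the inverse take $O(td+d^2)$. ∎

## B PROOF OF THE MINIMAX BOUNDS

### B.1 Upper bound for every $T$

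The algorithm combines global optimism, as in Wei et al. (2021), with tests of averaged Bellman errors, as in Jiang et al. (2017). We may assume $H\le T$, since otherwise the bound $\mathrm{Reg}_T\le T$ suffices.

Let $\mathcal G$ be the compact set of pairs $g=(J,w)$ with $J\in[0,1]$ and $\|w\|\le2\sqrt dH$ such that, for all $s$ and $a$,
$$0\le\phi(s,a)^\top w\le H+1,\qquad V_g(s):=\max_{a'}\phi(s,a')^\top w-J\in[0,H].$$
It contains $g^*=(J^*,\theta_{v^*})$, and $V_{g^*}=v^*$. Put $\Delta_g=w-\theta_{V_g}$ and define the residual
$$\rho_t(g)=\phi_t^\top w-r_t-V_g(s_{t+1})=\phi_t^\top\Delta_g-\eta_t(V_g).\tag{12}$$
Then $|\rho_t(g)|\le2H$, $\|\Delta_g\|\le4\sqrt dH$ and $\Delta_{g^*}=0$.

Set $K=2dL+1$ and $m_0=C_0KH\iota$, where $C_0\ge3$ is a universal constant chosen below. For a time interval $I$, put $m(I)=|I|+m_0$. Constants hidden in $O(\cdot)$ do not depend on $C_0$.

**Algorithm 3.** Time is divided into periods $I_1,I_2,\dots$. Period $k$ uses one hypothesis $g_k=(J_k,w_k)$ and plays $a_t\in\arg\max_a\phi(s_t,a)^\top w_k$. For $t\in I_k$, define the $\mathcal F_t$-measurable weights
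$$\omega_{t,1}=1,\qquad\omega_{t,2}=V_{g_k}(s_t)/H.$$
The hypothesis $g_k$ maximises $J$ over $\mathcal G$ subject to the following constraints, for all $l<k$ and $j\in\{1,2\}$:
$$\sum_{t\in I_l}\rho_t(g)^2\le100Hm(I_l),\qquad\Big|\sum_{t\in I_l}\omega_{t,j}\rho_t(g)\Big|\le100\sqrt{H\iota\,m(I_l)} .\tag{13}$$
If no hypothesis is feasible, it is chosen arbitrarily from $\mathcal G$. The period is completed as soon as its elapsed interval $I$ satisfies, for some $j$,
$$\sum_{t\in I}\omega_{t,j}\rho_t(g_k)>\sqrt{m_0\,m(I)} .\tag{14}$$

**Lemma B.1.** *With probability at least $1-\delta$, the following hold.*

*(i) The hypothesis $g^*$ satisfies (13) on every interval.*

*(ii) Let $k\le K$, let $I_1,\dots,I_k$ be disjoint intervals, and let $j_1,\dots,j_k\in\{1,2\}$. Every $g\in\mathcal G$ that satisfies the first inequality in (13) on these intervals obeys*
$$\sum_{l\le k}\frac1{m(I_l)}\Big(\sum_{t\in I_l}\omega_{t,j_l}\eta_t(V_g)\Big)^2=O(KH\iota).$$

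*Proof.* (i) Fix an interval $I$ and take $x=2\iota$. Lemma A.1(iii), applied to $-v^*(s_t)$, gives $\sum_I\mathbb E_t\eta_t(v^*)^2\le36Hm(I)$. Recall that $\rho_t(g^*)=-\eta_t(v^*)$. Lemma A.1(ii) then gives the first inequality in (13). Lemma A.1(i), with $\lambda=\sqrt{\iota/(Hm(I))}\le1/H$, gives the second. A union bound over intervals, weights and signs costs at most $7T^2e^{-2\iota}\le\delta/2$.

(ii) Take a net of $\mathcal G$, contained in $\mathcal G$, of radius $1/T$ in the distance $|J-J'|+\|w-w'\|$. Its size is $e^{O(d\iota)}$. Passing to the net changes each $\rho_t(g)$ and $\eta_t(V_g)$ by at most $2/T$. It therefore suffices to treat net points with $\sum_{I_l}\rho_t(g)^2=O(Hm(I_l))$ for all $l$.

Apply Lemma A.1(ii) with $x=O(d\iota)$, simultaneously to all net points and intervals. For the points under consideration,
$$\sum_{t\in I_l}\mathbb E_t\eta_t(V_g)^2\le\sum_{t\in I_l}\mathbb E_t\rho_t(g)^2=O\big(Hm(I_l)+H^2d\iota\big)=O(Hm(I_l)).$$

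Now fix a net point, the intervals, the indices $j_l$, and a vector $\alpha$ in a $1/2$-net of the unit sphere of $\mathbb R^k$. There are $e^{O(K\iota)}$ choices in total. The sum
$$\sum_{l\le k}\frac{\alpha_l}{\sqrt{m(I_l)}}\sum_{t\in I_l}\omega_{t,j_l}\eta_t(V_g)$$
is a martingale with increments bounded by $H/\sqrt{m_0}$. Apply Lemma A.1(i) to every choice, with $\lambda=\sqrt{K\iota/H}\le\sqrt{m_0}/H$ and $x=O(K\iota)$. For the points under consideration the conditional variances sum to $O(H)$, so the sum is $O(\sqrt{KH\iota})$.

The Euclidean norm of a vector is at most twice its largest inner product with the sphere net. This proves (ii), with failure probability at most $\delta/2$. ∎

**Proposition 3.** *For a sufficiently large $C_0$, Algorithm 3 has regret at most $3K\sqrt{C_0H\iota T}$ with probability at least $1-\delta$.*

*Proof.* Work on the event of Lemma B.1, and write $m_k=m(I_k)$. For $t\in I_k$, greedy play gives
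$$\rho_t(g_k)=J_k-r_t+V_{g_k}(s_t)-V_{g_k}(s_{t+1}).\tag{15}$$
The stopping rule gives, for both values of $j$,
$$\sum_{t\in I_k}\omega_{t,j}\rho_t(g_k)\le\sqrt{m_0m_k}+2H\le m_k+2H.\tag{16}$$
By (3), (15) and the case $j=2$ of (16),
$$\sum_{t\in I_k}\big(V_{g_k}(s_t)-V_{g_k}(s_{t+1})\big)^2\le2H(m_k+2H+|I_k|)+H^2\le9Hm_k .$$
Hence $\sum_{I_k}\rho_t(g_k)^2\le20Hm_k$. So $g_k$ satisfies the first inequality in (13) on its own period as well as on the earlier ones.

We now count the periods. For a completed period $l$, let $j_l$ be an index for which (14) holds, and set
$$x_l=\frac1{\sqrt{m_l}}\sum_{t\in I_l}\omega_{t,j_l}\phi_t,\qquad M_k=\frac{I_d}{dH}+\sum_{l<k}x_lx_l^\top ,$$
where $I_d$ is the identity matrix. Suppose that period $k\le K$ is completed. By (12), (13) and Lemma B.1(ii),
$$\|\Delta_{g_k}\|_{M_k}^2\le16H+\sum_{l<k}(x_l^\top\Delta_{g_k})^2=O(KH\iota).$$
By (12), (14) and the same lemma,
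$$x_k^\top\Delta_{g_k}\ge\sqrt{m_0}-O(\sqrt{KH\iota}).$$
For large enough $C_0$, Cauchy–Schwarz forces $\|x_k\|_{M_k^{-1}}\ge1$. Thus $\det M_{k+1}\ge2\det M_k$. On the other hand $\sum_l\|x_l\|^2\le T$, so
$$\frac{\det M_{k+1}}{\det M_1}\le(1+HT)^d\le2^{2dL}.$$
Period $K$ therefore cannot be completed, and there are at most $K$ periods.

Since $g^*$ is always feasible, $J_k\ge J^*$. By (15) and the case $j=1$ of (16), the regret of period $k$ is at most $\sqrt{m_0m_k}+3H$. As $\sum_km_k\le T+Km_0$,
$$\mathrm{Reg}_T\le\sqrt{Km_0T}+2Km_0 .$$
If $Km_0\le T$, this is at most $3\sqrt{Km_0T}$. Otherwise $\mathrm{Reg}_T\le T\le\sqrt{Km_0T}$. ∎

Taking $\delta=1/T$ proves the upper bound in Theorem 4.1.

### B.2 Lower bound

We use the two-state construction of Wu et al. (2022), which builds on Jaksch et al. (2010). Put
$$k=d-2,\qquad p=\frac1{2H}\le\frac14,\qquad\kappa=\min\Big\{\frac12,\ \frac k{10}\sqrt{\frac HT}\Big\}.$$
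The states are $0$ and $1$, the reward equals the state, $s_1=0$, and $\mathcal A=\{\pm1\}^k$. For an unknown $\sigma\in\{\pm1\}^k$, let
$$P(0\mid1,a)=p,\qquad P(1\mid0,a)=p\big(1+\kappa\,a^\top\sigma/k\big).$$

To verify (A.1), take $\phi(0,a)=(1/\sqrt2,\ a/\sqrt{2k},\ 0)$ and $\phi(1,a)=\theta_0=(0,0,1)$, together with
$$\mu(1)=\big(\sqrt2\,p,\ \sqrt{2/k}\,p\kappa\sigma,\ 1-p\big),\qquad\mu(0)=\big(\sqrt2(1-p),\ -\sqrt{2/k}\,p\kappa\sigma,\ p\big).$$
If $\|f\|_\infty\le1$, then $\|\int f\,d\mu\|^2\le2+\tfrac12+1\le d$. Equation (1) holds with
$$J^*=\frac{1+\kappa}{2+\kappa},\qquad v^*(0)=0,\qquad v^*(1)=\frac1{p(2+\kappa)}\le H.$$

Let $N_j^\sigma$ count the times at which $s_t=0$ and $a_{t,j}\ne\sigma_j$. Each incorrect coordinate in state $0$ lowers $Pv^*$ by $2p\kappa v^*(1)/k\ge4\kappa/(5k)$. Telescoping (1) and using $v^*(s_1)=0$ gives
$$\mathbb E_\sigma\mathrm{Reg}_T\ge\frac{4\kappa}{5k}\sum_{j\le k}\mathbb E_\sigma N_j^\sigma .\tag{17}$$

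For any learner, $\pi_t=\Pr(s_t=1)$ satisfies $\pi_{t+1}\le\tfrac32p+(1-\tfrac52p)\pi_t$. Hence $\pi_t\le3/5$, and the expected number of visits to state $0$ is at least $2T/5$.

Let $\sigma'$ differ from $\sigma$ only in coordinate $j$. The two probabilities of leaving state $0$ differ by $2p\kappa/k$ and lie in $[p/2,3p/2]$. The Bernoulli bound $\mathrm{KL}(x\|y)\le(x-y)^2/(y(1-y))$ gives a divergence of at most $16p\kappa^2/k^2$ per step. By the chain rule and Pinsker's inequality, the two laws of the trajectory are within total variation distance $2\kappa\sqrt{T/H}/k\le1/5$.

The sum $N_j^\sigma+N_j^{\sigma'}$ is the number of visits to state $0$. Therefore
$$\mathbb E_\sigma N_j^\sigma+\mathbb E_{\sigma'}N_j^{\sigma'}\ge\frac{2T}5-\frac T5=\frac T5 .$$
Averaging (17) over $\sigma$ shows that some instance has expected regret at least $2\kappa T/25$. Since $k\ge d/2$, this is at least $\min\{T,d\sqrt{HT}\}/250$. This completes the proof of Theorem 4.1. ∎
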